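# How an unconstrained memory is learned in a simple POMDP: policy gradient reaches the Hellman–Cover bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees only part of its environment can compensate with a finite memory. It must then learn what to store, and this problem is not convex. In the two-hypothesis testing problem, Geiger, Eloy and Wyart (2021) observed that a random access memory trained from a random start stays far from the best policy of its size, and they recommended constraining the architecture. We prove that a small entropy bonus suffices, with no constraint and no additional states. Let $N$ be the number of states, $1/r$ the horizon and $\tau$ the weight of the bonus. For $C/\ln(1/r)\le\tau\le 1/C$, we show that (i) every critical point of the loss is, up to $O(\tau)$, a linear chain of $K\le N$ confidence levels with the optimal error for $K$ states, and (ii) every such point with $K<N$ is a strict saddle. Gradient flow therefore converges, from almost every initialization, to within $O(\tau)$ of the Hellman–Cover bound for $N$ states. The threshold $1/\ln(1/r)$ is sharp up to a constant. Below it, the problem of Geiger et al. has local minima that perform like four states, however large the memory is.

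## 1 Introduction

Policy gradient methods improve an agent by small changes of its policy. When the agent observes the full state, this local procedure finds a global optimum (Mei et al., 2020; Agarwal et al., 2021). In a partially observable Markov decision process (POMDP), the agent also needs to remember. A classical solution gives it finitely many internal states and lets the policy update them (Littman, 1993; Meuleau et al., 1999). Optimizing such a controller is NP-hard in general (Vlassis et al., 2012), and gradient methods are often helped by removing most transitions between internal states (Aberdeen & Baxter, 2002).

Geiger et al. (2021) examined this difficulty in a minimal task, where the agent must find out which of two arms is better. For long horizons the best controller with $N$ states is known. It is a chain with sticky ends, and its error is exponentially small in $N$ (Hellman & Cover, 1970; Cover & Hellman, 1970; Wilson, 2014). Geiger et al. found numerically that training does not discover this chain when all transitions are allowed and the initialization is random. They asked for principles that relate the memory architecture to what can be learned.

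The convergence guarantees that we know of do not cover this situation. Cayci et al. (2024) treat POMDPs in which the memory update is fixed in advance. In linear systems the update itself can be learned (Umenberger et al., 2022), and full-order linear quadratic Gaussian control has no spurious local minima (Zheng & Tang, 2026). There, however, the controller is large enough to hold the exact filter. In the two-hypothesis problem memory is the scarce resource, and each wasted state multiplies the error by a constant.

Here we show that an unconstrained memory learns to use all of its states. We add the usual entropy bonus (Williams & Peng, 1991), with a weight $\tau$ that may vanish as the horizon $1/r$ grows. We first classify the critical points. Each one is a Hellman–Cover chain in which some levels may be occupied by several redundant states (Theorem 3.2). We then show that any redundancy creates a direction of negative curvature (Theorem 4.1). Our main result follows: gradient flow reaches the $N$-state optimum, up to $O(\tau)$, from almost every initialization (Theorem 4.2). This holds for every $N$ and for any two distinct positive signal distributions on a finite alphabet. Finally, we prove that the required weight $\tau\gtrsim1/\ln(1/r)$ cannot be lowered (Theorem 5.1).

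Several ingredients are borrowed. The bound on gaps between beliefs is due to Hellman & Cover (1970). Reading first-order optimality as a best response to the belief attached to each memory state goes back to Piccione & Rubinstein (1997) and Wilson (2014). The splitting of duplicated units is familiar from deterministic annealing (Rose, 1998) and from neural networks (Fukumizu & Amari, 2000). What is new is that duplication is the only way in which a critical point can fail, and that it is always unstable above the threshold, even for states visited with exponentially small probability.

## 2 The two-hypothesis testing problem with a learned memory

### 2.1 General formulation

**Definition 2.1 (Problem).** A hypothesis $\theta\in\{A,B\}$ is drawn uniformly. The agent receives independent signals from a finite set $X$ with law $p_\theta$, where $p_A\neq p_B$ are positive. We write
$$\ell(x)=\ln\frac{p_A(x)}{p_B(x)},\qquad \ell_+=\max\ell>0,\qquad \ell_-=\min\ell<0,\qquad \Lambda=\ell_+-\ell_- .$$
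The agent has a set $S$ of $N$ states. In state $s$ it plays $a(s)\in\{A,B\}$, and we call $s$ an $A$-state or a $B$-state accordingly. Both kinds occur.

**Definition 2.2 (Policy and error).** A policy gives, for each *row* $(s,x)\in S\times X$, a law $\pi(\cdot|s,x)$ for the next state. All transitions are allowed. With probability $r$ at each step, the state is reset according to a fixed law $p_0$. Under $\theta$ the transition matrix is
$$T_\theta(t|s)=r\,p_0(t)+(1-r)\sum_xp_\theta(x)\pi(t|s,x).$$
If $r>0$ or $\pi$ is positive, it has a unique steady state $\rho_\theta$. The error is $q=(q_A+q_B)/2$, where $q_\theta=\rho_\theta\{s:a(s)\ne\theta\}$.

**Definition 2.3 (Two-arm RAM problem).** In the problem of Geiger et al. (2021), the better arm wins with probability $(1+\mu)/2$ and the other with probability $(1-\mu)/2$, where $0<\mu<1$. The agent has a random access memory (RAM) with $M$ values. It chooses its next memory value and arm from its current memory value, last arm and last reward.

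This is a case of Definition 2.1. A state is a pair (memory value, arm), so $N=2M$. The signal is $+$ when arm $A$ wins or arm $B$ loses, and $-$ otherwise. Then $e^{-\Lambda/2}=\alpha:=(1-\mu)/(1+\mu)$. The gain with discount factor $1-r$ is $\mu(1-2q)/r$, so maximizing it means minimizing $q$.

### 2.2 Beliefs and the Hellman–Cover bound

**Definition 2.4 (Masses and beliefs).** The mass, belief and log-odds of a state are
$$m_s=\frac{\rho_A(s)+\rho_B(s)}2,\qquad b_s=\frac{\rho_A(s)}{2m_s},\qquad z_s=\ln\frac{\rho_A(s)}{\rho_B(s)} .$$
The mass $m_{sx}$ and belief $b_{sx}$ of a row are defined in the same way from $\rho_\theta(s)p_\theta(x)$. The log-odds of the row is $z_s+\ell(x)$. We write $b_{s-}$ and $b_{s+}$ for the smallest and largest $b_{sx}$, and $I_s=[b_{s-},b_{s+}]$. The *flow* of a transition is $m_{sx}\pi(t|s,x)$.

Set
$$q^*_K=\frac1{1+e^{(K-1)\Lambda/2}} .$$

**Lemma 2.1 (Hellman & Cover, with resets).** For a positive policy, consecutive values of $z_s$ differ by at most $\Lambda$. Consequently $|z_s|\le(N-1)\Lambda$ and $q\ge q_N^*$.

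*Proof.* See Appendix A. ∎

For $r>0$ the bound $q\ge q_N^*$ extends to all policies by continuity. In the two-arm problem $q^*_{2M}=\alpha^{2M-1}/(1+\alpha^{2M-1})$. This is the error of the "column of confidence" policy of Geiger et al. as $r\to0$.

### 2.3 Optimization algorithm

We use the softmax parametrization $\pi(t|s,x)\propto e^{w_{sxt}}$. With $\operatorname{Ent}$ the Shannon entropy, the loss and the dynamics are
$$L=q-\tau\sum_{s,x}m_{sx}\operatorname{Ent}\pi(\cdot|s,x),\qquad \dot w=-\nabla_wL. \tag{1}$$
For $\tau=0$ this is the algorithm of Geiger et al., up to a change of time unit. A positive policy is *critical* if $\nabla_wL=0$. It is *stable* if, in addition, $\nabla_w^2L$ has no negative eigenvalue.

**Lemma 2.2.** Let $r,\tau>0$. Every solution of (1) converges to a critical policy. For Lebesgue-almost every initialization, the limit is stable.

*Proof.* See Appendix B. ∎

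## 3 Critical policies of a Random Access Memory

**Definition 3.1 (Ladder).** A policy is a $(K,\delta)$-*ladder* if $S$ can be partitioned into nonempty levels $S_1,\dots,S_K$ with the following properties.

(i) For $s\in S_j$, we have $|z_s-(j-\frac{K+1}2)\Lambda|\le\delta$.

(ii) $S_1$ contains only $B$-states, $S_K$ contains only $A$-states, and the other levels have total mass at most $\delta$.

(iii) For each $j<K$, consider the flow between $S_{\le j}$ and $S_{>j}$ in both directions. All but a fraction $\delta$ of it goes from $S_j$ to $S_{j+1}$ with $\ell(x)=\ell_+$, or from $S_{j+1}$ to $S_j$ with $\ell(x)=\ell_-$.

By (i) and (ii), such a policy has $|q-q_K^*|\le2\delta$.

To describe the critical policies we introduce values. Let
$$c_\theta(s)=\mathbf 1[a(s)\ne\theta]-\tau\sum_xp_\theta(x)\operatorname{Ent}\pi(\cdot|s,x),\qquad L_\theta=\sum_s\rho_\theta(s)c_\theta(s).$$
Let $h_\theta/(1-r)$ be the solution of the Poisson equation for $T_\theta$ and $c_\theta$ that has mean zero under $p_0$. Thus
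$$\frac{h_\theta(s)}{1-r}=c_\theta(s)-L_\theta+\sum_{x,t}p_\theta(x)\pi(t|s,x)h_\theta(t). \tag{2}$$
The cost of entering state $t$ with belief $b$ is the affine function
$$V_t(b)=b\,h_A(t)+(1-b)h_B(t).$$
We call $g_t=-V_t'=h_B(t)-h_A(t)$ the *slope* of $t$. It measures how strongly $t$ commits the agent to $A$.

**Lemma 3.1.** Let $\tau>0$. A positive policy is critical if and only if $\pi(t|s,x)=G_t(b_{sx})$, where
$$G_t(b)=e^{-(V_t(b)-F(b))/\tau},\qquad F(b)=-\tau\ln\sum_te^{-V_t(b)/\tau}.$$
It is then stable if and only if
$$Q(\delta\pi):=\sum_{s,x}m_{sx}\Big[\frac\tau2\sum_t\frac{\delta\pi(t|s,x)^2}{\pi(t|s,x)}-b_{sx}(1-b_{sx})\,\delta z_s\sum_t\delta\pi(t|s,x)g_t\Big]\ge0 \tag{3}$$
for all $\delta\pi$ with zero row sums. Here $\delta z_s$ is the derivative of $z_s$ in the direction $\delta\pi$.

*Proof.* See Appendix B. ∎

**Theorem 3.2 (All critical policies are ladders).** There is a constant $C$, depending only on $N,p_A,p_B$, with the following property. If $0<\tau\le1/C$ and $0\le r\le e^{-C/\tau}$, then every critical policy is a $(K,C\tau)$-ladder for some $K\in\{2,\dots,N\}$.

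*Proof.* See Appendix C. ∎

**Note.** The error at a critical point is thus quantized: it is close to one of $q_2^*,\dots,q_N^*$. The mechanism is that $V_s$ stays within a bounded distance of the concave function $F$ on the whole interval $I_s$. Sharp corners of $F$ can therefore occur only where two intervals meet end to end. Rarely visited states can link the two decisions only if such corners exist, and this forces the spacing $\Lambda$.

## 4 Policy optimization above the threshold

**Theorem 4.1 (Stable policies waste no state).** The constant in Theorem 3.2 can be chosen so that every stable critical policy is an $(N,C\tau)$-ladder.

*Proof.* See Appendix D. ∎

The unstable direction has two parts. If two states share a level, we first exchange incoming transitions between them in a way that is invisible under hypothesis $B$. This separates their beliefs. We then let one of them act on its new belief. The combined move gains an amount of order one per visit to that state, whereas it loses only $O(\tau)$ in entropy bonus.

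**Theorem 4.2 (Main result).** For every $N\ge2$ and all $p_A,p_B$ as in Definition 2.1, there is a constant $C$ with the following property. Let $0<r<1$, let $p_0$ be arbitrary, and suppose that
$$\frac{C}{\ln(1/r)}\le\tau\le\frac1C .$$
Then, for almost every initialization, the gradient flow (1) converges to an $(N,C\tau)$-ladder. Its error satisfies
$$q_N^*\le q\le q_N^*+2C\tau .$$

*Proof.* By Lemma 2.2 the limit exists and is stable. Theorem 4.1 makes it an $(N,C\tau)$-ladder, which gives the upper bound. The lower bound is Lemma 2.1. ∎

**Note.** The theorem applies with probability one to any initialization with a density, for instance a Gaussian of any variance. Take $\tau=C/\ln(1/r)$ and let $r\to0$. The learned policy then eventually beats every policy with $N-1$ states. In the two-arm problem, its error tends to that of the column of confidence policy.

## 5 Local minima below the threshold

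**Theorem 5.1.** Consider the two-arm RAM problem with $M\ge3$ and uniform $p_0$. There is $c>0$, depending only on $M$ and $\mu$, with the following property. If $0<r\le c$ and $0\le\tau\le c/\ln(1/r)$, then $L$ has a local minimum on the set of all policies with
$$\Big|q-\frac{\alpha^3}{1+\alpha^3}\Big|<\frac{\sqrt r}c .$$
If $\tau>0$, there is a nonempty open set of initializations from which (1) converges to a policy satisfying this inequality.

*Proof.* See Appendix E. ∎

**Note.** This minimum is a four-level ladder with $M-1$ identical states on each middle level. Resets give these states a preference of order one between their possible moves. Entropy overrides that preference with probability $e^{-\Theta(1/\tau)}$, which matters only when it is comparable to a power of $r$. This is the origin of the scale $1/\ln(1/r)$.

## 6 Conclusion

Table 1 collects the results for the two-arm problem.

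| Entropy weight | $0<\tau\le c/\ln(1/r)$ | $C/\ln(1/r)\le\tau\le1/C$ |
|---|---|---|
| Initializations | a nonempty open set | almost all |
| Levels learned | $4$ | $2M$ |
| Limit of $q^{-1}-1$ as $r,\tau\to0$ | $\alpha^{-3}$ | $\alpha^{-(2M-1)}$ (optimal) |

*Table 1: Outcome of gradient flow for a RAM of size $M\ge3$ with uniform resets.*

Poor local optima do exist for an unconstrained memory, as Geiger et al. expected. An entropy bonus that vanishes with the horizon removes all of them. The linear organization of memory, which these authors noticed in optimal policies, turns out to be forced at every critical point above the threshold.

Three questions remain. Our constant $C$ comes from a compactness argument and we give no bound on the training time, so long plateaus near the values $q_K^*$ are not excluded. For $\tau=0$, the minimum of Theorem 5.1 lies at infinite logits, and we do not know whether it attracts a set of positive measure. Finally, the proof uses the fact that all rows choose among the same targets. It does not cover constrained architectures such as a window of past actions and rewards.

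## References

- D. Aberdeen and J. Baxter. Scaling internal-state policy-gradient methods for POMDPs. *ICML*, 2002.
- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55, 2006.
- A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 22, 2021.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8, 1989.
- S. Cayci, N. He and R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. *SIAM J. Math. Data Sci.*, 6, 2024.
- T. Cover and M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory*, 16, 1970.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.
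- M. Geiger, C. Eloy and M. Wyart. How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849, 2021.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.
- M. Littman. An optimization-based categorization of reinforcement learning environments. *From Animals to Animats 2*, 1993.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- N. Meuleau, L. Peshkin, K.-E. Kim and L. Kaelbling. Learning finite-state controllers for partially observable environments. *UAI*, 1999.
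- M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games Econ. Behav.*, 20, 1997.
- K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86, 1998.
- J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang and R. Tedrake. Globally convergent policy search for output estimation. *NeurIPS*, 2022.
- N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory*, 4, 2012.
- R. Williams and J. Peng. Function optimization using connectionist reinforcement learning algorithms. *Connection Science*, 3, 1991.
- A. Wilson. Bounded memory and biases in information processing. *Econometrica*, 82, 2014.
- Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

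# Appendices

## A Proof of Lemma 2.1

Suppose that some gap exceeds $\Lambda$. Then there are a number $y$ and a nonempty proper subset $W\subset S$ such that $z_s+\ell_->y$ on $W$ and $z_s+\ell_+<y$ outside $W$. Exchanging $A$ and $B$ if necessary, assume $y\ge0$.

The quantity $f(s,x)=\rho_A(s)p_A(x)-e^y\rho_B(s)p_B(x)$ is positive for $s\in W$ and negative otherwise. Stationarity gives
$$\sum_{s\in W,\,x}f(s,x)=r(1-e^y)p_0(W)+(1-r)\sum_{s,x}f(s,x)\pi(W|s,x)<\sum_{s\in W,\,x}f(s,x),$$
a contradiction.

Hence $\max z-\min z\le(N-1)\Lambda$. Also $\min z\le0\le\max z$, which bounds $|z_s|$. If $q\le1/2$, then
$$e^{(N-1)\Lambda}\ge\frac{(1-q_A)(1-q_B)}{q_Aq_B}=1+\frac{1-2q}{q_Aq_B}\ge\Big(\frac{1-q}q\Big)^2 ,$$
so $q\ge q_N^*$. ∎

We record one more consequence of stationarity. For $W\subset S$, let $\mathrm{in}_\theta(W)$ and $\mathrm{out}_\theta(W)$ be the sums of $\rho_\theta(s)p_\theta(x)\pi(t|s,x)$ over the transitions entering and leaving $W$. Then
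$$\mathrm{in}_\theta(W)-\mathrm{out}_\theta(W)=\frac r{1-r}\big(\rho_\theta(W)-p_0(W)\big). \tag{4}$$

## B Derivatives of the loss and convergence of the flow

**Proof of Lemma 3.1.** Let $\tilde\pi$ be another policy, and mark its quantities with a tilde. Averaging the Poisson equation under $\tilde\rho_\theta$ gives the performance difference identity (cf. Kakade & Langford, 2002):
$$\tilde L-L=\sum_{s,x}\tilde m_{sx}\Big[\sum_t(\tilde\pi-\pi)(t|s,x)V_t(\tilde b_{sx})-\tau\operatorname{Ent}\tilde\pi(\cdot|s,x)+\tau\operatorname{Ent}\pi(\cdot|s,x)\Big]. \tag{5}$$
The first derivative is therefore
$$\delta L=\sum_{s,x}m_{sx}\sum_t\delta\pi(t|s,x)\big[V_t(b_{sx})+\tau\ln\pi(t|s,x)\big]. \tag{6}$$
It vanishes for all $\delta\pi$ exactly when the bracket does not depend on $t$, that is, when $\pi(t|s,x)=G_t(b_{sx})$. In that case (5) becomes
$$\tilde L-L=\sum_{s,x}\tilde m_{sx}\Big[\tau\,\mathrm{KL}\big(\tilde\pi(\cdot|s,x)\,\|\,\pi(\cdot|s,x)\big)-(\tilde b_{sx}-b_{sx})\sum_t(\tilde\pi-\pi)(t|s,x)g_t\Big].$$
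The second-order term of this expression is (3). The softmax map is a submersion onto the positive policies, so criticality and stability can be read in either set of coordinates. ∎

**Proof of Lemma 2.2.** Equation (2) gives
$$\frac{r}{1-r}\,|h_\theta(s)|\le1+\tau\ln N. \tag{7}$$
By (6), writing $\pi_t=\pi(t|s,x)$,
$$\frac{\partial L}{\partial w_{sxt}}=m_{sx}\pi_t\Big[V_t(b_{sx})+\tau\ln\pi_t-\sum_u\pi_u\big(V_u(b_{sx})+\tau\ln\pi_u\big)\Big].$$
The gradient is bounded, so the flow exists for all times. The mean $w^0_{sx}$ of the logits in a row is conserved, and $\pi_t\le e^{w_{sxt}-w^0_{sx}}$. By (7), the bracket is negative whenever $w_{sxt}-w^0_{sx}$ is below a fixed constant. All logits are therefore bounded below along a trajectory, and hence also above.

A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). We apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-\nabla_w^2L)$. ∎

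## C Proof of Theorem 3.2

If the theorem fails, there is a counterexample for each $C=n$. It is therefore enough to take a sequence of critical policies with
$$\tau\to0,\qquad \tau\ln(1/r)\to\infty\quad(r=0\text{ is allowed}),$$
and to show that a subsequence consists of $(K,O(\tau))$-ladders. The law $p_0$ may vary along the sequence.

We omit the index $n$. From now on, $c$ and $C$ denote positive constants independent of $n$, and all statements are for large $n$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $o(e^{-k/\tau})$ for every $k$. In particular $r$ is negligible.

We pass to a subsequence along which:

- the labels $a(s)$, the order of the beliefs and the order of the slopes are fixed;
- each difference $g_t-g_s$ converges in $[-\infty,\infty]$;
- each of the finitely many bounded quantities used below converges. A bar denotes its limit.

A state is *heavy* if $\bar m_s>0$. A *level* is a maximal set of states with the same $\bar b_s$. We number the levels $S_1,\dots,S_K$ by increasing belief. By Lemma 2.1, all beliefs stay in a compact subset of $(0,1)$.

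### C.1 Local equations

Put $\varphi(b)=\sum_tG_t(b)g_t$. Then $F\le V_t$ for all $t$, $F'=-\varphi$, and $F''(b)=-\operatorname{Var}_{G(b)}(g)/\tau\le0$.

For a prior $b$, let $p_b(x)=bp_A(x)+(1-b)p_B(x)$, and let $b^x=bp_A(x)/p_b(x)$ be the posterior. Define
$$e_A(b)=(1-b)(1-L_B)-bL_A,\qquad e_B(b)=b(1-L_A)-(1-b)L_B .$$
Let $m(A)$ and $m(B)$ be the total masses of the $A$-states and $B$-states. Since $L_\theta=q_\theta+O(\tau)$,
$$e_A'=-2m(B)+O(\tau),\qquad e_B'=2m(A)+O(\tau),\qquad e_B'-e_A'=2 .$$

Combining the two equations (2) with weights $b$ and $1-b$ gives
$$\frac{V_s(b)}{1-r}=e_{a(s)}(b)+\sum_xp_b(x)\Big[\sum_t\pi(t|s,x)V_t(b^x)-\tau\operatorname{Ent}\pi(\cdot|s,x)\Big]. \tag{8}$$
By Lemma 3.1 the bracket equals $F(b_{sx})-\varphi(b_{sx})(b^x-b_{sx})$, the tangent of $F$ at $b_{sx}$ evaluated at $b^x$. Hence:

**(T)** $V_s/(1-r)$ is the tangent at $b_s$ of $e_{a(s)}+\hat F$, where $\hat F(b)=\sum_xp_b(x)F(b^x)$.

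The function $\hat F$ is concave, because $\hat F''=\sum_xp_b(x)F''(b^x)(db^x/db)^2$.

Let $d_{sx}=V_s(b_{sx})-F(b_{sx})=-\tau\ln\pi(s|s,x)\ge0$. Subtract the identity $V_s(b)=\sum_xp_b(x)V_s(b^x)$ from (8), and take the value and the derivative at $b_s$:
$$\sum_xp_{b_s}(x)d_{sx}=e_{a(s)}(b_s)-\frac r{1-r}V_s(b_s), \tag{9}$$
$$\sum_x\omega_{sx}\big(\varphi(b_{sx})-g_s\big)+\sum_x\big(p_A(x)-p_B(x)\big)d_{sx}=e_{a(s)}'+\frac r{1-r}g_s . \tag{10}$$
Here $\omega_{sx}=p_A(x)p_B(x)/p_{b_s}(x)\in[c,C]$.

### C.2 A priori bounds

By (7) and (9), $d_{sx}\le C$. Since $V_s-F$ is convex,
$$0\le V_s-F\le C\quad\text{on }I_s. \tag{11}$$

Let $s,t$ be consecutive in the order of beliefs, with $b_s\le b_t$. Lemma 2.1 gives $b_{s+}\in I_t$ and $b_{t-}\in I_s$. By (11), each of $s,t$ has a row that leads to the other with probability at least $e^{-C/\tau}$. All mean hitting times of $T_\theta$ are therefore at most $e^{C/\tau}$.

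The steady state is the inverse of the mean return time, and differences of $h_\theta$ are bounded by a constant times the largest mean hitting time. Thus
$$\rho_\theta(s)\ge e^{-C/\tau},\qquad |h_\theta(s)|,\ |G_t'|,\ |\hat F''|\le e^{C/\tau}. \tag{12}$$
In particular, the terms with a factor $r$ in (9) and (10) are negligible.

Next, $\sum_sm_se_{a(s)}(b_s)=q-L\le\tau\ln N$. Together with (9), this gives
$$e_{a(s)}(b_s)\ge-\mathrm{negl},\qquad m_s\,e_{a(s)}(b_s)=O(\tau)\qquad\text{for all }s. \tag{13}$$
It follows that:

**(H)** If $s$ is heavy, then $e_{a(s)}(b_s)=O(\tau)$, $V_s-F=O(\tau)$ on $I_s$, and $\pi(s|s,x)\ge c$ for all $x$.

Finally, define the upward and downward *pulls*
$$U_s=\sum_{x,t}\pi(t|s,x)(g_t-g_s)_+,\qquad D_s=\sum_{x,t}\pi(t|s,x)(g_s-g_t)_+ .$$
The first sum in (10) is $O(1)$, so
$$U_s\le C(1+D_s),\qquad D_s\le C(1+U_s). \tag{14}$$

### C.3 Slopes and beliefs

Let $\nu_t$ be the law of the belief carried by the flow entering $t$. It gives the point $b_{sx}$ a weight proportional to $m_{sx}G_t(b_{sx})$. By stationarity and (12), these weights sum to $m_t(1+\mathrm{negl})$, and the mean of $\nu_t$ is $b_t+\mathrm{negl}$.

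Call $t$ *spread* if the limit of $\nu_t$ is not a point mass. By (H), heavy states are spread.

**Lemma C.1.**

(a) If $g_s\le g_t$, then $b_s\le b_t+\mathrm{negl}$.

(b) If $s$ is spread and $t$ is in the same level, then $g_t-g_s=o(\tau)$ and $t$ is spread.

(c) If $g_s\le g_t$, $a(s)=B$ and $a(t)=A$, then $g_t-g_s\ge2-o(1)$.

*Proof.* The law $\nu_t$ is obtained from $\nu_s$ by reweighting with $e^{\lambda b}$, where $\lambda=(g_t-g_s)/\tau$. The mean is nondecreasing in $\lambda$, which proves (a).

If $s$ is spread, reweighting its limit law with a fixed $\lambda\ne0$ moves the mean strictly. By monotonicity, $\bar b_t=\bar b_s$ then forces $\lambda\to0$. The two limit laws coincide, which proves (b).

By (T), $(g_t-g_s)/(1-r)=2+\hat F'(b_s)-\hat F'(b_t)$. Part (a), the concavity of $\hat F$ and (12) give (c). ∎

### C.4 The two ends

**Lemma C.2.** We have $K\ge2$. The level $S_1$ consists of heavy $B$-states with $U_s\ge c$, and $S_K$ consists of heavy $A$-states with $D_s\ge c$. The other levels have mass $O(\tau)$. Within each end level, $V_s-V_t=o(\tau)$ on $[0,1]$ and $z_s-z_t=O(\tau)$. Finally, $z_s+z_t=O(\tau)$ for $s\in S_1$ and $t\in S_K$.

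*Proof.* By symmetry, assume $m(A)\ge1/2$, so that $e_B'\ge c$. Let $s_{\min}$ and $s_{\max}$ be states of smallest and largest slope. By Lemma C.1(a), $s_{\min}\in S_1$ and $s_{\max}\in S_K$.

*Labels of the extreme states.* The second sum in (10) equals
$$\sum_x\big(p_A(x)-p_B(x)\big)\int_{b_s}^{b_{sx}}\big(\varphi(b)-g_s\big)\,db .$$
Since $p_A(x)-p_B(x)$ has the sign of $b_{sx}-b_s$, this is a nonnegative combination of values of $\varphi-g_s$, with bounded total weight.

Let $W$ be the set of states $s$ for which $g_{s_{\max}}-g_s$ is negligible. For $s\in W$, equation (10) gives
$$e'_{a(s)}\le-cD_s+\mathrm{negl}. \tag{15}$$
So $W$ contains only $A$-states. In particular $a(s_{\max})=A$.

In the same way, (10) gives $e'_{a(s_{\min})}\ge-\mathrm{negl}$. Suppose that $a(s_{\min})=A$. Then (15) makes $D_s$ negligible for every $s\in W$. Any state reached from $W$ with probability at least $e^{-C/\tau}$ then lies in $W$. By Section C.2 we get $W=S$, which is impossible because $B$-states exist. Hence $a(s_{\min})=B$.

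By Lemma C.1(b,c), $S_1$ contains no heavy $A$-state. Since a heavy $A$-state exists, $K\ge2$.

*Both labels keep mass.* Suppose that $m(B)\to0$. Then $e_B(b)\to2b-1$, and (13) gives $\bar b_{s_{\min}}\ge1/2$. As $\sum_sm_sb_s=1/2$, all heavy states lie in $S_1$, a contradiction. Thus $m(B)\ge c$ and $e_A'\le-c$.

*Location of the mass.* By (13) and (H), the strictly decreasing function $\bar e_A$ is nonnegative at the limit belief of every $A$-state, and zero for the heavy ones. Since $s_{\max}\in S_K$ is an $A$-state, the zero of $\bar e_A$ is the belief of $S_K$. Likewise, the zero of $\bar e_B$ is the belief of $S_1$. Both end levels thus contain heavy states. On the other levels $e_{a(s)}(b_s)\ge c$, so $m_s=O(\tau)$ by (13).

By Lemma C.1(b), all slopes in $S_K$ are within $o(\tau)$ of $g_{s_{\max}}$. By Lemma C.1(c), $S_K$ therefore contains only $A$-states. For $s,t\in S_K$, property (T) gives $V_s\le V_t$ at $b_s$ and $V_s\ge V_t$ at $b_t$. Hence $V_s-V_t=o(\tau)$ on $[0,1]$. It follows that $m_s/m_t\to1$, so all states of $S_K$ are heavy. For these states, (10) and (H) give
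$$\sum_x\omega_{sx}\big(\varphi(b_{sx})-g_s\big)=e_A'+O(\tau)\le-c,$$
so $D_s\ge c$. The argument for $S_1$ is symmetric.

*Balance.* By (H),
$$z_t=\ln\frac{1-q_B}{q_A}+O(\tau)\ \text{ on }S_K,\qquad z_s=\ln\frac{q_B}{1-q_A}+O(\tau)\ \text{ on }S_1 .$$
In particular, $z$ is constant up to $O(\tau)$ on each end level. Moreover $q_A=\rho_A(S_1)+O(\tau)$ and $1-q_B=\rho_B(S_1)+O(\tau)$. Hence we also have $z_s=\ln\frac{q_A}{1-q_B}+O(\tau)$ on $S_1$, which proves the last claim. ∎

### C.5 First case: all slope differences are bounded

We show that $K=2$. Consecutive intervals $I_s$ intersect, so (11) bounds all differences $V_s-V_t$. The normalization of $h_\theta$ then bounds each $V_s$. Thus $V_s\to\bar V_s$ and $F\to\bar F=\min_s\bar V_s$, uniformly on $[0,1]$.

Fix $s\in S_1$ and $u\in S_K$. By (H), $\bar F=\bar V_s$ on $\bar I_s$ and $\bar F=\bar V_u$ on $\bar I_u$. By Lemma C.1(c), $\bar g_u\ge\bar g_s+2$. Let $\beta$ be the point where the two lines cross. Then $\bar I_s$ lies to its left and $\bar I_u$ to its right.

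Since $U_s\ge c$, some row of $s$ leads with probability at least $c$ to a state whose limit slope exceeds $\bar g_s$. That state is heavy, so it lies in $S_K$. At the limit belief of this row we therefore have $\bar V_u=\bar F=\bar V_s$. Hence $\beta=\bar b_{s+}$. Symmetrically, $\beta=\bar b_{u-}$.

Suppose that a state $t$ has $\bar b_s<\bar b_t<\bar b_u$. By symmetry, let $a(t)=A$. Let $x_-$ be a signal minimizing $\ell$. Subtracting the limits of (8) for $u$ and for $t$ at the point $\bar b_t$ gives
$$\bar V_u(\bar b_t)-\bar V_t(\bar b_t)\ \ge\ p_{\bar b_t}(x_-)\,\bar\pi(u|u,x_-)\,(\bar V_u-\bar F)(\bar b_{t-})\ >\ 0 .$$
The strict inequality uses (H) and $\bar b_{t-}<\beta$.

Since $\bar V_t\ge\bar V_u$ on $\bar I_u$, it follows that $\bar b_t<\beta$ and $\bar g_t<\bar g_u$. Lemma C.1(c) gives $\bar g_t>\bar g_s$. So $\bar V_t-\bar F$ has a unique minimum on $\bar I_s\cup\bar I_u$, at $\beta$. This union contains the limit beliefs of all rows, and a row of mass at least $c$ has limit belief $\beta$. Therefore $\nu_t$ concentrates at $\beta$. This gives $\bar b_t=\beta$, a contradiction.

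Thus $K=2$, and the two levels are $\Lambda$ apart in the limit. The flow between them is at least $c$. A row whose limit belief differs from $\beta$ changes level with probability at most $e^{-c/\tau}$. This proves property (iii) of Definition 3.1.

### C.6 Second case: some slope difference diverges

Group the states into *blocks*, two states being in the same block when the difference of their slopes is bounded. Order the blocks by slope. There are at least two.

If $|\bar z_s-\bar z_t|<\Lambda$, then $I_s\cap I_t$ has length at least $c$, and (11) puts $s$ and $t$ in the same block. By Lemma C.1(a), each block is a union of consecutive levels. By Lemma 2.1, the limit gap in log-odds between adjacent blocks is exactly $\Lambda$.

*Transitions between blocks.* Let $t$ be outside the first block, and let $u$ be in the highest level of the preceding block. By (11), $V_t-V_u\ge-C$ at $b_{u+}$, and the derivative of $V_t-V_u$ tends to $-\infty$. Hence $G_t(b)\le e^{-(V_t(b)-V_u(b))/\tau}$ is negligible for $b\le b_{u+}-c$.

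So a transition to a higher block has negligible probability, unless it starts in the highest level of a block, uses a signal with $\ell(x)=\ell_+$, and ends in the next block. The symmetric statement holds for transitions to lower blocks. By (12), negligible transitions contribute negligibly to the pulls.

Let $\Delta_j\to\infty$ be the slope difference between fixed representatives of blocks $j+1$ and $j$. Let $J_j$ be the flow from blocks $\le j$ to blocks $>j$. By (4), the reverse flow is $J_j+\mathrm{negl}$.

*Each block is a single level, and $J_j\Delta_j\ge c$.* We argue by induction.

A state $s\in S_1$ has $U_s\ge c$. Its own block contributes only $o(1)$ to $U_s$. Indeed, slopes within $S_1$ differ by $o(\tau)$. The other states of the block have vanishing mass, so the heavy state $s$ enters them with vanishing probability. The pull therefore comes from the next block. Hence the first block is $S_1$, and $J_1\Delta_1\ge c$.

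Assume the claim up to $j$, so that $S_{j+1}$ is the lowest level of block $j+1$. If $j+1=K$, we are done. Otherwise $S_{j+1}$ has vanishing mass, while the reverse flow gives $\sum_{s\in S_{j+1}}m_sD_s\ge c$. By (14), $\sum_{s\in S_{j+1}}m_sU_s\ge c$. Transitions within the block contribute $o(1)$ to this sum. Hence $S_{j+1}$ is also the highest level of its block, and $J_{j+1}\Delta_{j+1}\ge c$. This completes the induction.

By (12), $J_j\ge e^{-C/\tau}$. Property (iii) of Definition 3.1 follows.

*Every state feels the pull.* Let $\Psi_j(b)=\sum_{t\in S_{>j}}G_t(b)$. This function is increasing, because the states of $S_{>j}$ have larger slopes than the others.

By the induction above, each interior level contains a state $s_0$ whose two pulls diverge, after passing to a subsequence. Let $s$ be in the same level. If $b_s\ge b_{s_0}$, the monotonicity of the functions $\Psi_j$ gives $U_s\to\infty$. If $b_s\le b_{s_0}$, it gives $D_s\to\infty$. By (14), both pulls of $s$ diverge in either case. Together with Lemma C.2 for the end levels, this shows that, for all $j<K$,
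$$\Psi_j(b_{s+})\ge\frac c{\Delta_j}\quad(s\in S_j),\qquad 1-\Psi_j(b_{t-})\ge\frac c{\Delta_j}\quad(t\in S_{j+1}). \tag{16}$$

### C.7 Spacing of the levels

It remains to prove that $z_t-z_s=\Lambda+O(\tau)$ for $s\in S_j$ and $t\in S_{j+1}$. Lemma C.2 then gives properties (i) and (ii) of Definition 3.1.

Suppose that $K=2$. Lemmas 2.1 and C.2 give $z_t-z_s\le\Lambda+O(\tau)$. On $I_s\cap I_t$ we have $V_s-V_t=O(\tau)$ by (H), while $g_t-g_s\ge1$. The intersection thus has length $O(\tau)$, which gives the lower bound.

Suppose that $K\ge3$, so that we are in the second case. One of $S_j,S_{j+1}$ has mass $O(\tau)$. Hence $J_j=O(\tau)$ and $\Delta_j\ge c/\tau$.

By (16) and (12), some $u\in S_{>j}$ has $G_u(b_{s+})\ge e^{-C/\tau}$. Such a state must lie in $S_{j+1}$. By (11), values within a level differ by $O(1)$ on $[0,1]$. Therefore $|V_t-V_s|\le C$ at $b_{s+}$. Symmetrically, $|V_t-V_s|\le C$ at $b_{t-}$. Hence $|b_{s+}-b_{t-}|\le C/\Delta_j=O(\tau)$, as required. ∎

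## D Proof of Theorem 4.1

We keep the sequence and the notation of Appendix C. It suffices to show that, if some level contains two states, then $Q$ takes a negative value for large $n$.

Call a perturbation $\delta\pi$ *admissible* if its row sums vanish and $|\delta\pi|\le\pi$ entrywise. The Markov chain tree theorem states that $\rho_\theta(s)$ is proportional to the sum, over spanning trees directed towards $s$, of the product of the $N-1$ transition probabilities in the tree (Anantharam & Tsoucas, 1989). Hence, for admissible perturbations,
$$|\delta z_s|\le4N\quad\text{for all }s. \tag{17}$$

### D.1 Every state is spread

In the limit, distinct levels are at least $\Lambda$ apart, and $|\ell(x)|<\Lambda$. So a row has the limit belief of level $S_j$ only if it starts in $S_j$ and $\ell(x)=0$. These rows carry at most a fraction $1-c$ of the mass of $S_j$.

Some state of $S_j$ therefore receives a fraction at least $c$ of its inflow from other rows. That state is spread. By Lemma C.1(b), all states of $S_j$ are spread, and their slopes differ by $o(\tau)$.

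### D.2 Responsive states

Call $s$ *responsive* if some admissible perturbation of a single row $(s,x)$ has
$$\sum_t\delta\pi(t|s,x)g_t\ge c .$$
We show that a level with at least two states contains two responsive states.

Let $s$ be in an end level. By (10) and (H), $|\varphi(b_{sx})-g_s|\ge c$ for some $x$. The perturbations
$$\delta\pi(t|s,x)=\pm\,\pi(s|s,x)\big(\pi(t|s,x)-\mathbf 1[t=s]\big)$$
are admissible, and they give $\pm\pi(s|s,x)(\varphi(b_{sx})-g_s)$. By (H), $s$ is responsive.

Interior levels occur only in the case of Section C.6. Let $s$ have the lowest belief in $S_j$, and let $t$ have the highest belief in $S_{j+1}$. Apply (4) to $W=S_{>j}$ under both hypotheses. Since $J_j\ge e^{-C/\tau}$, the upward and downward flows carry the same mean belief, up to a negligible error. The first mean is at least $b_{s+}-\mathrm{negl}$, and the second is at most $b_{t-}+\mathrm{negl}$. By (12),
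$$\Psi_j(b_{s+})\le\Psi_j(b_{t-})+\mathrm{negl}.$$
With (16), both of these numbers lie in $[c/\Delta_j,\,1-c/\Delta_j]$.

In the row of $s$ with belief $b_{s+}$, or the row of $t$ with belief $b_{t-}$, take
$$\delta\pi(u)=\pi(u)\big(\mathbf 1[u\in S_{>j}]-\Psi_j\big).$$
This perturbation is admissible, and $\sum_u\delta\pi(u)g_u\ge\Psi_j(1-\Psi_j)\Delta_j/2\ge c$. Thus the states of lowest and highest belief in each interior level are responsive. If the level has at least two states, they can be chosen distinct.

### D.3 A direction of negative curvature

Let $t\ne t'$ be responsive states of the same level, with $m_t\le m_{t'}$. Since $g_t-g_{t'}=o(\tau)$, the ratio $G_{t'}/G_t$ is constant on $[0,1]$ up to a factor $1+o(1)$. Comparing the inflows of $t$ and $t'$ shows that this ratio is at least $1-o(1)$.

Since $t$ is spread, there are rows $e_1,e_2$ with
$$m_{e_k}G_t(b_{e_k})\ge c\,m_t,\qquad b_{e_1}-b_{e_2}\ge c .$$
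Define a first perturbation by
$$\delta^1\pi(t|e_k)=-\delta^1\pi(t'|e_k)=(-1)^{k+1}\frac{\kappa\,m_t}{m_{e_k}(1-b_{e_k})},\qquad k=1,2,$$
with all other entries zero. It is admissible if the constant $\kappa>0$ is small enough.

Under $B$, the row $e_k$ has probability $2m_{e_k}(1-b_{e_k})$. The two changes cancel, so $\delta^1\rho_B=0$. Under $A$, they divert from $t'$ to $t$ the amount
$$v=2(1-r)\kappa\,m_t\Big(\frac{b_{e_1}}{1-b_{e_1}}-\frac{b_{e_2}}{1-b_{e_2}}\Big)\ge c\,m_t .$$
Thus $y(s):=\delta^1z_s=\delta^1\rho_A(s)/\rho_A(s)$ satisfies
$$y(s)=\sum_u\frac{\rho_A(u)T_A(s|u)}{\rho_A(s)}\,y(u)+\frac{v\,(\mathbf 1[s=t]-\mathbf 1[s=t'])}{\rho_A(s)} .$$
The sum is an average with positive weights. The equation at $t$ shows that $y$ is not constant, so its minimum can be attained only at $t'$. The same equation then gives
$$y(t)-y(t')\ge v/\rho_A(t)\ge c .$$
Choose $s\in\{t,t'\}$ with $|\delta^1z_s|\ge c_0$, where $c_0>0$ is a constant.

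Let $\delta^2\pi$ be a perturbation of a row $(s,x)$ that shows $s$ to be responsive. Choose its sign so that $\sum_u\delta^2\pi(u|s,x)g_u$ has the sign of $\delta^1z_s$. We evaluate (3) at
$$\delta\pi=\delta^1\pi+\frac{c_0}{8N}\,\delta^2\pi .$$
By (17), all $\delta z_u$ are bounded. Moreover $\delta z_s$ has the sign of $\delta^1z_s$, and $|\delta z_s|\ge c_0/2$. There are three contributions.

- The entropy term is at most $C\tau(m_t+m_s)\le C\tau m_s$.
- In the second term, the entries of $\delta^1\pi$ contribute at most $Cm_t|g_t-g_{t'}|=o(\tau)\,m_s$.
- In the second term, the entries of $\delta^2\pi$ contribute at most $-c\,m_s$.

Hence $Q(\delta\pi)\le(C\tau-c)\,m_s<0$. A sequence of stable policies therefore has one state per level, that is, $K=N$. ∎

## E Proof of Theorem 5.1

As before, it suffices to consider a sequence with $r\to0$ and $\tau\ln(1/r)\to0$. Write
$$\sigma=\sqrt r,\qquad p=\frac{1+\mu}2,\qquad q^*=\frac{\alpha^3}{1+\alpha^3}.$$

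### E.1 Optimization on a face

Let $S_1$ consist of one $B$-state and $S_2$ of the other $M-1$. Let $S_4$ consist of one $A$-state and $S_3$ of the other $M-1$. Consider the face $\mathcal F$ of the policy space on which only the following transitions are *allowed*.

- From $S_2$ and $S_3$, move up one level on $+$ and down one level on $-$.
- From $S_1$, move to $S_2$ with total probability $\epsilon_1$ on $+$, and otherwise stay.
- From $S_4$, move to $S_3$ with total probability $\epsilon_4$ on $-$, and otherwise stay.

The level is then a Markov chain. Its law does not depend on how each row splits its probability within $S_2$ or $S_3$.

Put $\epsilon_1=\sigma e^{\xi+\zeta}$, $\epsilon_4=\sigma e^{\xi-\zeta}$ and $P_j=\rho_\theta(S_j)$. Apply (4) to $W=S_{>j}$ for $j=1,2,3$, and divide by $\sigma$. With the normalization, this is a linear system for $(P_1,P_2/\sigma,P_3/\sigma,P_4)$. It is analytic in $(\sigma,\xi,\zeta)$ and invertible at $\sigma=0$, where it reduces to detailed balance. Hence, in $C^2$ on compact sets of $(\xi,\zeta)$,
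$$q=R_0(\zeta)+\sigma R_1(\xi,\zeta)+O(\sigma^2),\qquad R_0(\zeta)=\frac12\sum_\pm\frac1{1+\alpha^{-3}e^{\pm2\zeta}} .$$
We have $R_0(0)=q^*$ and $R_0''(0)>0$.

For $\zeta=0$, write $\epsilon=\sigma e^\xi$. Under $A$, the same equations give, up to $O(\sigma^2)$,
$$P_3=\alpha\epsilon P_4,\qquad P_2=\alpha^2\epsilon P_4,\qquad P_1=\alpha^3P_4+\frac{kr}{p\epsilon},$$
where
$$k=\Big(\tfrac1N-q^*\Big)+\alpha\Big(\tfrac12-q^*\Big)+\alpha^2\Big(1-\tfrac1N-q^*\Big)=\frac{1-\alpha^2}N+\frac{\alpha(1-\alpha^3)/2+\alpha^2(1-\alpha)}{1+\alpha^3}>0 .$$
By symmetry $q=P_1+P_2$, so
$$\frac q{1-q}=\alpha^3+(\alpha^2-\alpha^4)\epsilon+\frac{kr}{p(1-q^*)\epsilon}+O(\sigma^2).$$
Thus $R_1(\xi,0)$ is a positive combination of $e^\xi$ and $e^{-\xi}$. It has a nondegenerate minimum $\xi^*$.

With even splitting, the entropy term of $L$ is $O(\tau\sigma\ln(1/\sigma))=o(\sigma)$ in $C^2$, and $L$ is even in $\zeta$. So $L$ has a critical point $(\xi^*+o(1),0)$, and its Hessian in $(\xi,\zeta)$ is at least $c\sigma$ in a fixed neighborhood. Call this policy $\pi^0$. Its error is $q^*+O(\sigma)$.

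An uneven split in a row adds to $L$ the quantity $\tau\times\text{flow}\times\mathrm{KL}(\text{split}\,\|\,\text{uniform})$. Each flow being split is at least $cr$. By Pinsker's inequality,
$$L(\pi)\ge L(\pi^0)+c\tau r\|\pi-\pi^0\|_\infty^2\qquad\text{for }\pi\in\mathcal F,\ \ \|\pi-\pi^0\|_\infty\le c\sigma. \tag{18}$$

### E.2 Every other transition is worse by a constant

At $\pi^0$, beliefs and values depend only on the level, so we index them by $j=1,\dots,4$. Mean hitting times between levels are $O(1/\sigma)$, so $h_\theta=O(1/\sigma)$. Equation (2) gives
$$p_\theta(-)\,\epsilon\,\big(h_\theta(3)-h_\theta(4)\big)=q^*-\mathbf 1[\theta=B]+o(1),$$
$$p_\theta(-)\big(h_\theta(j-1)-h_\theta(j)\big)=p_\theta(+)\big(h_\theta(j)-h_\theta(j+1)\big)+O(1),\qquad j=2,3 .$$
Hence $g_{j+1}-g_j\ge c/\sigma$ for $j=1,2,3$.

Let $\beta_j$ be the belief at which $V_j=V_{j+1}$. By symmetry, $\beta_2=1/2$ and $\beta_1=1-\beta_3$. Stationarity in $\epsilon_4$ and (6) give
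$$(V_3-V_4)(b_{4-})=\tau\ln\frac{(M-1)(1-\epsilon)}\epsilon ,$$
which is nonnegative and tends to zero. So $\beta_3\le b_{4-}$ and $\beta_3=b_{4-}-o(\sigma)$. The log-odds of $b_{3-}$, $b_{4-}$ and $b_{4+}$ tend to $0$, $\Lambda$ and $2\Lambda$.

By (4) with $W=S_4$, the log-odds of $b_{3+}$ exceeds that of $b_{4-}$ by
$$\frac r\epsilon\Big[\frac1{1-p}-\frac1p+\frac1N\Big(\frac1{pq^*}-\frac1{(1-p)(1-q^*)}\Big)\Big]+o(\sigma).$$
The bracket is positive, because $p>1/2$ and $pq^*=\alpha^2(1-p)(1-q^*)$. Therefore $b_{3+}\ge\beta_3+c\sigma$.

For $W=S_3\cup S_4$, the right side of (4) is at least $cr$ under $A$ and at most $-cr$ under $B$. The flows are of order $\sigma$, so $b_{2+}-b_{3-}\ge c\sigma$. By symmetry, $b_{3-}\le\beta_2-c\sigma$.

We have now located all rows of $S_3$ and $S_4$ relative to the points $\beta_j$, and the other rows are symmetric. Since $g_{j+1}-g_j\ge c/\sigma$, every row $(s,x)$ satisfies
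$$V_t(b_{sx})\ge V_u(b_{sx})+c\qquad\text{whenever the target }u\text{ is allowed and }t\text{ is not}. \tag{19}$$

Suppose that $\tau=0$. By continuity, (19) persists near $\pi^0$. By (6), moving probability from the other transitions back to the allowed ones lowers $L$ there. With (18), this shows that $\pi^0$ is a local minimum.

### E.3 An interior minimum for $\tau>0$

Write each row of a policy near $\pi^0$ as $(1-\sum_tf_t)\,\pi^{\mathcal F}+f$. Here $\pi^{\mathcal F}\in\mathcal F$, and $f$ is supported on the transitions that are not allowed. Let $\eta=(\tau r)^5$, and minimize $L$ over the compact set
$$\|\pi^{\mathcal F}-\pi^0\|_\infty\le\eta,\qquad 0\le f_t\le\eta^4 .$$

Changing a policy by $\delta$ changes $\rho_\theta$ by $O(\delta/r)$ and each row entropy by $O(\delta^{3/4})$. So $L$ changes by $O(\delta^{3/4}/r)$. By (2), (7) and $\rho_\theta\ge r/N$, each $V_t(b_{sx})$ changes by $O(\delta^{3/4}/r^3)$. Hence (19) holds throughout the compact set, with a smaller $c$.

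The minimizer cannot lie on any part of the boundary.

- If $\|\pi^{\mathcal F}-\pi^0\|_\infty=\eta$, then (18) gives $L\ge L(\pi^0)+c\tau r\eta^2-C\eta^3/r>L(\pi^0)$.
- If some $f_t=0$, raising it slightly lowers $L$ by (5), because the entropy has infinite slope at zero.
- If some $f_t=\eta^4$, then (6) and (19) give $\partial L/\partial f_t\ge m_{sx}(c+4\tau\ln\eta)$. This is positive because $\tau\ln\eta\to0$, so lowering $f_t$ lowers $L$.

The minimizer is therefore a positive policy and a local minimum of $L$. Its error is $q^*+O(\sigma)$.

Finally, a local minimum of a real-analytic function is a Lyapunov-stable equilibrium of its gradient flow (Absil & Kurdyka, 2006). All trajectories that start close enough to it stay in any prescribed neighborhood. By Lemma 2.2 they converge, and their limits have error $q^*+O(\sigma)$. ∎
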